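# Latent Variable Removal, Intrinsic Dimension and Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent variable can be removed from data by transporting its conditional distributions to their Wasserstein barycenter. This never increases the variance of the data, but it can increase their dimension. The possible increase is shown to be governed by a semidefinite program over the secants of the data. Its value bounds the Hausdorff dimension and the packing numbers of every barycenter, for any number of conditional distributions and without regularity assumptions. Its feasible set restricts the tangent planes of barycenters, and for finite data sets determines them exactly. For data on a $k$-dimensional graph of slope $\lambda$, every barycenter has dimension at most $k(1+\lambda^2)$, and the integer part of this bound is attained. A second sharp threshold gives the slope at which the barycenter can stop being a graph.

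## 1 Introduction

Data in $\mathbb R^d$ are often modeled as lying on a set of much smaller dimension $k$. Images of one face under changing pose and lighting, for example, have many pixels and few degrees of freedom. It is $k$ that decides how many samples are needed to learn their distribution $\rho$.

Yang and Tabak [21] simplify such data by attaching a label $z$, observed or latent, and replacing the conditional distributions $\rho(x|z)$ with their optimal transport barycenter $\mu$. Density estimation is then carried out on $\mu$ alone. For the squared Euclidean cost they prove
$$\operatorname{Var}(\rho)-\operatorname{Var}(\mu)=\int W_2^2\big(\rho(\cdot|z),\mu\big)\,d\nu(z),$$
where $\nu$ is the law of the label. Measured by variance, $\mu$ is therefore simpler than $\rho$, whichever labeling is chosen.

We ask the corresponding question about dimension. *If the data are low-dimensional, how large can the dimension of the barycenter be, over all labelings?*

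The answer depends on the directions of the secants $x-x'$ of the data. Suppose that $\rho$ lives on the graph of a $\lambda$-Lipschitz map from $\mathbb R^k$ to $\mathbb R^{d-k}$. We prove that every barycenter of every labeling satisfies
$$\dim(\operatorname{supp}\mu)\le k(1+\lambda^2),$$
and that the integer part of the right side is attained whenever it is at most $d$. The change can be abrupt. For uniform data on a circular arc shorter than a quarter circle, every barycenter lies on a Lipschitz curve. On a slightly longer arc, every compactly supported planar distribution, once shrunk and translated, is the unique barycenter of some labeling.

### 1.1 Related work

Wasserstein barycenters of finitely many distributions were studied by Agueh and Carlier [1], following [6]. Infinite families appear in [10, 16, 21]. Much of the regularity theory concerns the full-dimensional case, in which absolute continuity passes from the inputs to the barycenter [1, 10, 12].

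The closest earlier upper bound is due to Pass [15]. He bounds the dimension of a multi-marginal optimal plan through the signatures of quadratic forms built from mixed second derivatives of the cost. His theorem allows general costs, but needs finitely many marginals on smooth manifolds, and its forms live on the product of all these manifolds. Our bound is specific to the quadratic cost, is independent of the number of marginals, and allows arbitrary supports. We know of no earlier dimension bound of this kind.

That a barycenter can have higher dimension than its inputs is known. Maunu, Le Gouic and Rigollet [13] recover a covariance matrix as the barycenter of rank-one Gaussians whose directions form a tight frame. A related reconstruction from projections is studied in [5]. Our Theorem 4 uses tight frames in a similar way, with both the data distribution and the shape of the barycenter prescribed. The upper bounds show that such frames are also necessary.

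The semidefinite program that arises is dual to a one-sided version of the NuMax program for near-isometric linear embeddings [9]. For finite data, its value is $d$ exactly when the secants form a scalable frame [11].

### 1.2 Sketch of the approach

Consider two perpendicular segments, each forming one cluster. All couplings between them have the same cost, and the independent coupling produces a barycenter that fills a square. The segments fit on a graph of slope $1$, and the projections onto their directions add up to the identity. In general, what matters is how much of the identity can be built from secant directions.

To obtain upper bounds, we add Gaussian noise to the barycenter. A conditional distribution is sensitive to the noise only along its own secants. By the Sudakov–Fernique inequality, isotropic noise can therefore be replaced with any noise that is at least as strong along the secants. If $\tau\sigma^2$ is the least total variance of such a noise, the optimality of $\mu$ gives
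$$W_2^2\big(\mu,\ \mu*\mathcal N(0,\sigma^2I)\big)\ge(d-\tau)\sigma^2\qquad\text{for all }\sigma>0.$$
This is how a distribution on a $\tau$-dimensional plane behaves. The inequality passes to every distribution on the support of $\mu$. We convert it into a packing bound using the speed of the heat flow in Wasserstein space, as in [14], and the relation between estimation error, information and dimension [8, 20].

Section 2 states the general bounds and their converse. Section 3 finds two sharp thresholds for Lipschitz graphs, and Section 4 works out spherical caps and simplices. Section 5 lists what remains open. The longer proofs are in the appendices.

## 2 Theoretical foundation

### 2.1 Preliminaries

All distributions on $\mathbb R^d$ are assumed to have a finite second moment, written $\|\alpha\|^2=\int|x|^2d\alpha$. We write $\gamma_Q$ for the centered Gaussian with covariance $Q\succeq0$, and $\Pi_V$ for the orthogonal projection onto a subspace $V$. Let $\operatorname{MC}(\alpha,\beta)$ be the maximum of $\mathbb E\langle X,Y\rangle$ over couplings of $\alpha$ and $\beta$. Then
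$$W_2^2(\alpha,\beta)=\|\alpha\|^2+\|\beta\|^2-2\operatorname{MC}(\alpha,\beta),\tag{1}$$
so $\operatorname{MC}$ is continuous with respect to $W_2$.

**Definition 1** (Labeling and barycenter). A *labeling* of $\rho$ is a distribution $\rho_z(dx)\,\nu(dz)$ on the product of $\mathbb R^d$ with a Polish space, whose first marginal is $\rho$. A *barycenter* is a minimizer of $\omega\mapsto\int W_2^2(\rho_z,\omega)\,d\nu$, or equivalently a maximizer of
$$J(\omega)=\int\operatorname{MC}(\rho_z,\omega)\,d\nu(z)-\tfrac12\|\omega\|^2 .$$

Barycenters exist [21, Theorem 1] and need not be unique. Since $W_2^2$ splits into a term for the means and a term for the centered distributions, every barycenter has the same mean as $\rho$. For the same reason, translating each $\rho_z$ by $b(z)$ translates the barycenters by $\int b\,d\nu$.

### 2.2 Secants and the dimension of the barycenter

A labeling *has secants in* $\Sigma\subseteq\mathbb R^d$ if $\operatorname{supp}\rho_z-\operatorname{supp}\rho_z\subseteq\Sigma$ for $\nu$-almost every $z$. If $S=\operatorname{supp}\rho$, every labeling of $\rho$ has secants in $S-S$.

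**Definition 2** (Secant dimension). Let $\mathcal K(\Sigma)$ be the closed convex cone generated by the matrices $vv^T$, $v\in\Sigma$. For $Q\succeq0$ put
$$h(Q)=\max\{\operatorname{tr}(QM):M\in\mathcal K(\Sigma),\ M\preceq I\}.$$
The *secant dimension* is $\tau(\Sigma)=h(I)$. A subspace $V$ is *admissible* if $\Pi_V\preceq M\preceq I$ for some $M\in\mathcal K(\Sigma)$.

An admissible subspace has dimension at most $\tau(\Sigma)$, and $\tau(\Sigma)=d$ if and only if $I\in\mathcal K(\Sigma)$.

**Theorem 1** (Smoothing inequality). Let $\mu$ be a barycenter of a labeling with secants in $\Sigma$. For every distribution $\alpha$ on $\operatorname{supp}\mu$ and every $Q\succeq0$,
$$W_2^2(\alpha,\alpha*\gamma_Q)\ge\operatorname{tr}Q-h(Q).\tag{2}$$

*Proof.* See Appendix A. ∎

**Theorem 2** (Dimension of the barycenter). Let $\mu$ be a barycenter of a labeling with secants in $\Sigma$, and let $0<\delta\le R$. If $A\subseteq\operatorname{supp}\mu$ has diameter at most $R$ and its points are at least $\delta$ apart, then
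$$\#A\le(cR/\delta)^{\tau(\Sigma)},\qquad c=2^{14}e^3 .$$
In particular, the Assouad and Hausdorff dimensions of $\operatorname{supp}\mu$ are at most $\tau(\Sigma)$.

*Proof.* See Appendix B. ∎

**Remark 1.** The bound depends on $d$ only through $\tau$, and does not depend on the label space. For bounded data, it combines with [19] to show that $N$ independent samples of $\mu$ estimate it in $W_2$ at the rate $N^{-1/s}$ for every $s>\max(\tau,4)$.

### 2.3 Attainable barycenters

Call a subspace $V$ *tangent* to a closed set $C$ if there are $y_n\in\mathbb R^d$ and $r_n>0$ such that $\operatorname{dist}(v,(C-y_n)/r_n)\to0$ for every $v\in V$. This includes the tangent spaces of $C^1$ submanifolds contained in $C$.

**Theorem 3** (Tangent planes). Let $\mu$ be a barycenter of a labeling with secants in $\Sigma$. Every subspace tangent to $\operatorname{supp}\mu$ is admissible.

*Proof.* See Appendix C. ∎

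Conversely, admissible subspaces carry barycenters of arbitrary shape, under a mild condition on $M$.

**Theorem 4** (Prescribing the barycenter). Let $\rho$ have support $S$ and mean $\bar x$, and write $\mathcal K=\mathcal K(S-S)$. Suppose that $\Pi_V\preceq M\preceq I$ with $M\in\mathcal K$.

1. If $S$ is finite, or $M$ lies in the relative interior of $\mathcal K$, then there is $r>0$ such that every distribution $\mu$ with mean $\bar x$ and support in $\{\bar x+y:y\in V,\ |y|<r\}$ is a barycenter of some labeling of $\rho$.
2. If $M$ lies in the relative interior of $\mathcal K$ and no nonzero homogeneous polynomial vanishes on $S-S$, then $r$ and the labeling can be chosen so that $\mu$ is the only barycenter.

*Proof.* See Appendix D. ∎

For finite data sets the necessary and the sufficient conditions coincide.

**Corollary 5.** Let $\rho$ have finite support $S$. A subspace is tangent to the support of a barycenter of some labeling of $\rho$ if and only if it is admissible for $S-S$. Moreover, exactly one of the following holds.

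1. $I\in\mathcal K(S-S)$, and every compactly supported distribution, after shrinking and translation, is a barycenter of a labeling of $\rho$.
2. $\tau(S-S)<d$, and every barycenter is supported on a set of dimension at most $\tau(S-S)$.

*Proof.* For the first statement, apply Theorem 3, and Theorem 4 with $\mu$ uniform on a small ball of $\bar x+V$. For the alternative, apply Theorem 4 with $M=I$, or Theorem 2. ∎

## 3 Data on Lipschitz graphs

Fix $1\le k<d$ and $\lambda>0$. Write points as $(u,w)\in\mathbb R^k\times\mathbb R^{d-k}$, and let $\Pi$ be the projection onto the first factor. A *$\lambda$-graph* is the graph of a $\lambda$-Lipschitz map $\mathbb R^k\to\mathbb R^{d-k}$. Its secants lie in
$$\Sigma_\lambda=\{(u,w):|w|\le\lambda|u|\}.$$

### 3.1 Gain of dimension

**Theorem 6** (Sharp dimension bound).

1. If each $\rho_z$ is supported on a $\lambda$-graph, which may depend on $z$, then Theorem 2 holds with the exponent $k(1+\lambda^2)$.
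2. Let $m$ be an integer with $k<m\le\min\{d,k(1+\lambda^2)\}$. There is a distribution on one $\lambda$-graph, divided into $m$ disjoint clusters, for which the uniform distribution on an $m$-dimensional cube is a barycenter.
3. Suppose also that $m<k(1+\lambda^2)$. There is a distribution $\rho$ with a smooth positive density on a smooth $\lambda$-graph such that every compactly supported distribution on $\mathbb R^m$, after shrinking and translation, is the only barycenter of some labeling of $\rho$.

*Proof.* 1. Every $v\in\Sigma_\lambda$ satisfies $|v|^2\le(1+\lambda^2)|\Pi v|^2$. Hence, for $M\in\mathcal K(\Sigma_\lambda)$ with $M\preceq I$,
$$\operatorname{tr}M\le(1+\lambda^2)\operatorname{tr}(\Pi M)\le k(1+\lambda^2).$$

2\. Barycenters of data in a subspace stay in that subspace, since projection would lower the cost. So we may take $d=m$. By the Schur–Horn theorem there is an orthonormal basis $v_1,\dots,v_m$ with $|\Pi v_i|^2=k/m$ for all $i$. Each $v_i$ has slope $\sqrt{m/k-1}\le\lambda$.

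Let $\rho_i$ be uniform on $c_i+[-m,m]v_i$, with weight $1/m$. If the centers $c_i\in\mathbb R^k\times\{0\}$ are far enough apart, the union of the segments has all its secants in $\Sigma_\lambda$. It then lies on a $\lambda$-graph by Kirszbraun's theorem.

To find a barycenter, translate all $c_i$ to $0$. The inequality $\langle av_i,y\rangle\le\frac{a^2}{2m}+\frac m2\langle v_i,y\rangle^2$ gives $J(\omega)\le\frac1{2m^2}\sum_i\|\rho_i\|^2$ for every $\omega$. Equality holds when $\omega$ is uniform on $\sum_i[-1,1]v_i$, through the couplings $a=m\langle v_i,y\rangle$.

3\. We first show that $I$ is interior to $\mathcal K(\Sigma_\lambda)$. Otherwise there is a symmetric $Q\ne0$ with $\operatorname{tr}Q\le0$ and $v^TQv\ge0$ on $\Sigma_\lambda$. Since $\operatorname{tr}Q=\sum_iv_i^TQv_i$, every term vanishes. Each $v_i$ is now interior to $\Sigma_\lambda$, so it is a local minimum of the quadratic form, and $Qv_i=0$. Thus $Q=0$, a contradiction.

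Consequently, Theorem 4(2) applies with $M=I$ to every $\rho$ on a $\lambda$-graph whose secant directions are dense among the directions of $\Sigma_\lambda$. The polynomial condition holds because $\Sigma_\lambda$ has interior.

To construct such a $\rho$, take $(w_n)$ dense in $\{w\in\mathbb R^{m-k}:0<|w|<\lambda\}$. Choose smooth functions $g_n$ on $\mathbb R^k$ with $g_n(0)=1$, with $g_n(u)=0$ for $|u|\ge1$, and with $|\nabla g_n|\le\lambda/|w_n|$. Put $f(u)=\sum_ng_n(u-3ne_1)\,w_n$. This map is smooth and $\lambda$-Lipschitz, and $(u,w_n)$ is a secant of its graph for every unit vector $u$. Let $\rho$ be the image of the standard Gaussian under $u\mapsto(u,f(u))$. ∎

It follows that the largest dimension of a submanifold contained in the support of a barycenter, over all data on $\lambda$-graphs, is exactly
$$\min\big\{d,\lfloor k(1+\lambda^2)\rfloor\big\}.$$
The first additional dimension appears at $\lambda=1/\sqrt k$. The bound on Hausdorff dimension is attained whenever $k(1+\lambda^2)$ is an integer not exceeding $d$. Letting $k$ and $d$ grow shows that the factor $1+\lambda^2$ is optimal for every $\lambda$.

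### 3.2 Folding

Before it acquires a tangent plane of dimension $k+1$, the barycenter can fold over the horizontal space. For $\theta$ uniform on the unit sphere of $\mathbb R^k$, define
$$\lambda_k=\mathbb E|\theta_1|=\frac{\Gamma(k/2)}{\sqrt\pi\,\Gamma((k+1)/2)} .$$
This is the reciprocal of the $1$-summing constant of Euclidean space [7].

**Theorem 7** (Sharp folding threshold).

1. If $\lambda<\lambda_k$, every barycenter of a labeling with secants in $\Sigma_\lambda$ is supported on a $\lambda'$-graph, where $\lambda'=\lambda/\sqrt{\lambda_k^2-\lambda^2}$.
2. If $\lambda\ge\lambda_k$, some labeling of a distribution on one $\lambda$-graph has a barycenter consisting of two distinct atoms with the same horizontal coordinate. For $\lambda>\lambda_k$ this is its only barycenter.

*Proof.* See Appendix E. ∎

**Remark 2.** We have $\lambda_1=1$, $\lambda_2=2/\pi$, $\lambda_3=1/2$ and $\lambda_k\sim\sqrt{2/(\pi k)}$. The thresholds $\lambda_k$ and $1/\sqrt k$ coincide only for curves.

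## 4 Examples

### 4.1 Spherical caps

Let $\rho$ be uniform on a cap of angular radius $\varphi<\pi/2$ in the unit sphere of $\mathbb R^d$. The cap lies on a $\lambda$-graph with $k=d-1$ and $\lambda=\tan\varphi$. Its tangent directions fill $\Sigma_\lambda$, so its secant directions are dense there. Theorem 6(1) and the proof of Theorem 6(3) give a threshold.

- If $\sin\varphi<1/\sqrt d$, every barycenter has dimension at most $(d-1)/\cos^2\varphi<d$.
- If $\sin\varphi>1/\sqrt d$, every compactly supported distribution on $\mathbb R^d$, shrunk and translated, is the only barycenter of some labeling.

For $d=2$, together with Theorem 7(1), this is the statement about the quarter circle in the introduction.

### 4.2 Simplices

**Corollary 8.** Let $d\ge2$, and let the support of $\rho$ be the vertex set of a $d$-simplex. Some labeling of $\rho$ has an absolutely continuous barycenter if and only if no dihedral angle of the simplex is obtuse.

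*Proof.* Let $x_0,\dots,x_d$ be the vertices and $n_0,\dots,n_d$ the gradients of the barycentric coordinates. Then $\sum_in_i=0$ and $\sum_ix_in_i^T=I$. Multiplying the last identity by its transpose gives
$$I=\sum_{i,j}\langle n_i,n_j\rangle x_ix_j^T=-\sum_{i<j}\langle n_i,n_j\rangle(x_i-x_j)(x_i-x_j)^T .$$
The rank-one matrices on the right are linearly independent, because $B\mapsto n_i^TBn_j$ is nonzero only on the one indexed by $\{i,j\}$. So $I\in\mathcal K$ if and only if $\langle n_i,n_j\rangle\le0$ for all $i\neq j$. Since the $n_i$ are inward normals of the facets, this says that no dihedral angle is obtuse. Apply Corollary 5. ∎

**Remark 3.** Every barycenter is dominated by $\rho$ in the convex order, by Lemma 9(1) below. Here every distribution on the solid simplex with the right mean is so dominated. For obtuse simplices, convex domination therefore does not make a distribution a barycenter, however much it is shrunk.

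## 5 Conclusions

Removing a latent variable by optimal transport can make the data higher-dimensional, by an amount limited by the secants of the data. Three things have been established.

1. The secant dimension bounds the packing numbers of every barycenter at all scales, with an absolute constant.
2. Tangent planes of barycenters are admissible. For finite data, every admissible plane occurs.
3. On $k$-dimensional graphs of slope $\lambda$, the optimal factor of increase is $1+\lambda^2$, and folding begins exactly at $\lambda_k$.

The following questions are not settled here.

1. *Fractional dimensions.* When $k(1+\lambda^2)<d$ is not an integer, we locate the largest Hausdorff dimension only between this number and its integer part.
2. *Boundary cases.* For data with infinite support, Theorem 4 does not cover matrices $M$ on the relative boundary of the cone.
3. *Deterministic labels.* The examples with a unique barycenter use soft assignments. We do not know which shapes can be unique barycenters when the label is a smooth function of the data.

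# Appendices

## A Proof of Theorem 1

By [21, Theorem 1], $\mu$ is a barycenter if and only if it is the law of $Y$ in an *optimal triple* $(X,Y,Z)$. This means a triple that minimizes $\mathbb E|X-Y|^2$ subject to two conditions: $(X,Z)$ has the law of the labeling, and $Y$ is independent of $Z$. We begin with three elementary properties.

**Lemma 9.** Let $\pi$ be the law of an optimal triple with $Y\sim\mu$.

1. $\mathbb E[X|Y]=Y$.
2. For every $\omega$,
$$\operatorname{MC}(\mu,\omega)\le\int\operatorname{MC}(\rho_z,\omega)\,d\nu\le\tfrac12\big(\|\mu\|^2+\|\omega\|^2\big).\tag{3}$$
3. If $g$ is a bounded probability density with respect to $\mu$, then $g(y)\pi$ is an optimal triple for its own $(X,Z)$-marginal. Its label has law $\nu$, and its conditional distributions are at most $(\sup g)\rho_z$.

*Proof.* 1. The variable $Y'=\mathbb E[X|Y]$ is independent of $Z$, and $\mathbb E|X-Y|^2=\mathbb E|X-Y'|^2+\mathbb E|Y'-Y|^2$. Optimality forces $Y'=Y$.

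2\. By the first part, the minimal cost is $\|\rho\|^2-\|\mu\|^2$, which is the variance decomposition of [21]. Comparing it with the cost of $\omega$ and using (1) gives the right inequality. For the left one, couple $W\sim\omega$ optimally with $Y$, conditionally independently of $(X,Z)$ given $Y$. Then $W$ is independent of $Z$, so
$$\int\operatorname{MC}(\rho_z,\omega)\,d\nu\ge\mathbb E\langle X,W\rangle=\mathbb E\langle Y,W\rangle=\operatorname{MC}(\mu,\omega).$$

3\. Let $t=1/(2\sup g)$ and write $\pi=t\,g\pi+(1-t)\pi''$. Under both $g\pi$ and $\pi''$, the label has law $\nu$ and is independent of $Y$. Suppose that $g\pi$ had a cheaper competitor $\tilde\pi$. Then $t\tilde\pi+(1-t)\pi''$ would have the same $(X,Z)$-marginal as $\pi$ and a smaller cost. Its $(Y,Z)$-marginal would be a mixture of two products with the common factor $\nu$, hence a product. This contradicts optimality. The bound on the conditionals follows from $g\pi\le(\sup g)\pi$. ∎

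We use the Sudakov–Fernique inequality in the following form [3, 18]. If $U,U'$ are Gaussian vectors with $\mathbb EU_i=\mathbb EU_i'$ and $\operatorname{Var}(U_i-U_j)\le\operatorname{Var}(U_i'-U_j')$ for all $i,j$, then $\mathbb E\max_iU_i\le\mathbb E\max_iU_i'$.

**Lemma 10.** Let $P,Q\succeq0$ satisfy $v^TQv\le v^TPv$ for all $v\in\operatorname{supp}\eta-\operatorname{supp}\eta$. Then, for every $\alpha$,
$$\operatorname{MC}(\eta,\alpha*\gamma_Q)\le\operatorname{MC}(\eta,\alpha*\gamma_P).$$

*Proof.* By continuity, we may replace $\eta$ with a distribution $\sum_ip_i\delta_{x_i}$ on finitely many points of its support. Kantorovich duality [17, Theorem 5.10] gives
$$\operatorname{MC}(\eta,\alpha*\gamma_Q)=\inf_a\Big\{\sum_ip_ia_i+\int\mathbb E\max_i\big(\langle x_i,y+Q^{1/2}G\rangle-a_i\big)\,d\alpha(y)\Big\},$$
where $G$ is a standard Gaussian vector. Fix $a$ and $y$. The means of the variables inside the maximum do not depend on $Q$, and their differences have variances $(x_i-x_j)^TQ(x_i-x_j)$. So replacing $Q$ with $P$ does not decrease the expected maximum. Integrate in $y$ and take the infimum in $a$. ∎

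Now fix $Q\succeq0$. In the program defining $h(Q)$, the point $M=0$ satisfies $M\preceq I$ strictly. Lagrange duality therefore provides $P\succeq0$ with
$$h(Q)=\sup_{M\in\mathcal K(\Sigma)}\big\{\operatorname{tr}(QM)+\operatorname{tr}(P(I-M))\big\}.$$
Since $\mathcal K(\Sigma)$ is a cone and the supremum is finite, $v^TQv\le v^TPv$ on $\Sigma$ and $\operatorname{tr}P=h(Q)$. By (3) and Lemma 10,
$$\operatorname{MC}(\mu,\mu*\gamma_Q)\le\int\operatorname{MC}(\rho_z,\mu*\gamma_Q)\,d\nu\le\int\operatorname{MC}(\rho_z,\mu*\gamma_P)\,d\nu\le\|\mu\|^2+\tfrac12\operatorname{tr}P .$$
Thus $\alpha=\mu$ satisfies
$$\operatorname{MC}(\alpha,\alpha*\gamma_Q)-\|\alpha\|^2\le\tfrac12h(Q),\tag{4}$$
which is equivalent to (2) by (1).

By Lemma 9(3), each $\alpha=g\mu$ with $g$ bounded is also a barycenter of a labeling with secants in $\Sigma$, so it satisfies (4). Such distributions are $W_2$-dense among all distributions on $\operatorname{supp}\mu$. Indeed, finitely supported ones are dense, and each atom is approximated by $\mu$ conditioned on a small ball. Continuity finishes the proof. ∎

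## B Proof of Theorem 2

Write $\tau=\tau(\Sigma)$. If $\Sigma=\{0\}$, then $X$ is a function of $Z$, so $Y=\mathbb E[X|Y]$ is constant and the claim is trivial. Otherwise $M=vv^T/|v|^2$ shows that $\tau\ge1$.

The set $A$ is finite. In this appendix, let $Y$ be uniform on $A$, let $G$ be an independent standard Gaussian vector, and put
$$W_t=Y+tG,\qquad \varepsilon(t)=\mathbb E\big|Y-\mathbb E[Y|W_t]\big|^2 .$$
The function $\varepsilon$ is nondecreasing and at most $R^2$.

**Step 1: estimation error.** The laws $\alpha_t$ of $W_t$ solve the continuity equation with velocity $b_t(w)=\mathbb E[G|W_t=w]$. Since $G-\mathbb E[G|W_t]=-(Y-\mathbb E[Y|W_t])/t$,
$$\int|b_t|^2d\alpha_t=d-\varepsilon(t)/t^2 .$$
The $W_2$-speed of such a curve is at most the $L^2(\alpha_t)$ norm of its velocity [2, Theorem 8.3.1]. With Theorem 1 and the Cauchy–Schwarz inequality, this yields
$$(d-\tau)s^2\le W_2^2(\alpha_0,\alpha_s)\le s\int_0^s\Big(d-\frac{\varepsilon(t)}{t^2}\Big)dt .$$
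Hence $B(s):=\int_0^s\varepsilon(t)t^{-2}dt\le\tau s$. Also $B(\infty)\le\tau s+R^2/s$ for every $s$, so
$$B(s)\le\min\{\tau s,\ 2R\sqrt\tau\}.\tag{5}$$
Fix $\sigma=\delta/(4\sqrt\tau)$. By monotonicity, $\varepsilon(\sigma)/(2\sigma)\le B(2\sigma)\le2\tau\sigma$. Therefore $\varepsilon(\sigma)\le\delta^2/4$.

**Step 2: information.** Write $\operatorname{MI}$ for mutual information and $H$ for entropy, with natural logarithms. The I-MMSE formula [8] states that $\operatorname{MI}(Y;W_\sigma)=\int_\sigma^\infty\varepsilon(t)t^{-3}dt$. Integrate by parts, use (5), and split the integral at $t=2R/\sqrt\tau$:
$$\operatorname{MI}(Y;W_\sigma)\le\int_\sigma^\infty\frac{B(t)}{t^2}\,dt\le\tau\log\frac{8R}{\delta}+\tau .$$
Let $\hat Y$ be a conditionally independent copy of $Y$ given $W_\sigma$, and let $D=|Y-\hat Y|/\delta$. Then $\mathbb ED^2=2\varepsilon(\sigma)/\delta^2\le1/2$, and $D$ is either $0$ or at least $1$. By data processing,
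$$\log\#A=\operatorname{MI}(Y;\hat Y)+H(Y|\hat Y)\le\tau\log\frac{8eR}{\delta}+H(Y|\hat Y).\tag{6}$$

**Step 3: a bound with twice the exponent.** We have $\mathbb P(Y\ne\hat Y)\le1/2$, so Fano's inequality gives $H(Y|\hat Y)\le\log2+\frac12\log\#A$. Since $\tau\ge1$, (6) implies
$$\log\#A\le2\tau\log(16eR/\delta).\tag{7}$$
This holds for every $A,R,\delta$ as in the theorem.

**Step 4: the sharp exponent.** List the points of $A$ by increasing distance from $\hat Y$, breaking ties by a fixed rule. Let $T$ be the position of $Y$ in the list. The pair $(\hat Y,T)$ determines $Y$. Comparing the law of $T$ with the weights $6/(\pi^2n^2)$ gives
$$H(Y|\hat Y)\le H(T)\le\log2+2\,\mathbb E\log T .$$
If $D=0$, then $T=1$. If $D\ge1$, the first $T$ points form a $\delta$-separated subset of $\operatorname{supp}\mu$ of diameter at most $2D\delta$. Applying (7) to this subset,
$$\log T\le2\tau\log(32eD)\le2\tau D^2\log(32e).$$
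Thus $H(Y|\hat Y)\le\log2+2\tau\log(32e)$. Inserting this in (6) and using $\tau\ge1$ gives $\#A\le(2^{14}e^3R/\delta)^\tau$.

This bounds the Assouad dimension by $\tau$, and the Hausdorff dimension never exceeds the Assouad dimension. ∎

## C Proof of Theorem 3

Let $V$ be tangent to $C=\operatorname{supp}\mu$. Since $h$ is positively homogeneous, the family of inequalities (2) is preserved by translations and dilations. It therefore holds for distributions on $(C-y_n)/r_n$. Passing to the limit, it holds for finitely supported distributions on $V$, and then for all distributions on $V$.

Fix $Q\succeq0$. Let $Q_V$ be its compression to $V$, with eigenvalues $q_i$, and take $\alpha=\mathcal N(0,L^2\Pi_V)$. If $W\sim\alpha*\gamma_Q$, then $L(L^2+Q_V)^{-1/2}\Pi_VW$ has law $\alpha$. Using this coupling in (4) gives
$$\sum_i\Big(L\sqrt{L^2+q_i}-L^2\Big)\le\tfrac12h(Q).$$
Letting $L\to\infty$, we find $\operatorname{tr}(Q\Pi_V)\le h(Q)$. Hence
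$$\min_{Q\succeq0,\ \operatorname{tr}Q=1}\ \ \max_{M\in\mathcal K(\Sigma),\ M\preceq I}\operatorname{tr}\big(Q(M-\Pi_V)\big)\ge0 .$$
Both sets are compact and convex. By the minimax theorem, a single $M$ works for all $Q$, which means that $M\succeq\Pi_V$. ∎

## D Proof of Theorem 4

Assume $\bar x=0$. For $x\ne x'$ write $v=x'-x$ and $\theta=v/|v|$. Call a finite measure $\kappa$ on $\{x\neq x'\}$ a *pairing* if its marginals $\kappa_1,\kappa_2$ are bounded by a multiple of $\rho$, and put
$$M_\kappa=\int|v|\,\theta\theta^T\,d\kappa .$$

**Step 1: choosing a pairing.** The matrices $M_\kappa$ form a convex cone inside $\mathcal K$. Taking products of $\rho$ conditioned on small balls around two points of $S$ shows that this cone is dense in $\mathcal K$. It therefore contains the relative interior of $\mathcal K$. If $S$ is finite, it contains the finitely many generators of $\mathcal K$, so it equals $\mathcal K$. In either case $M=M_\kappa$ for some pairing $\kappa$.

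In the setting of part 2, let $\kappa^0$ be $\rho\otimes\rho$ with the diagonal removed. For small $a>0$, the matrix $M-aM_{\kappa^0}$ is still in the relative interior. So we may also arrange that $\kappa\ge a\kappa^0$.

Choose $r>0$ with $r(\kappa_1+\kappa_2)\le\rho$, and let $\mu$ be as in the theorem.

**Step 2: the labeling.** We use two kinds of labels. Labels $z=(x,x',t)$, with $t\in[-r,r]$, have weight $d\kappa\,dt$ and conditional distribution
$$\rho_z=(1-p_z)\delta_x+p_z\delta_{x'},\qquad p_z=\mu\{y:\langle\theta,y\rangle>t\}.$$
Since $\mu$ is centered and lies in the ball of radius $r$, we have $\int_{-r}^rp_z\,dt=r$. These labels thus account for the part $r(\kappa_1+\kappa_2)$ of the data. The remaining labels are $z=x$, with weight $\rho-r(\kappa_1+\kappa_2)$ and $\rho_z=\delta_x$. Together they form a labeling of $\rho$.

**Step 3: optimality.** For labels of the first kind, set
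$$\Phi_z(y)=\langle x,y\rangle+|v|\big(\langle\theta,y\rangle-t\big)_+,\qquad b_z=p_z\,t\,|v| .$$
For the second kind, set $\Phi_z(y)=\langle x,y\rangle$ and $b_z=0$. For the first kind,
$$\langle x,y\rangle\le\Phi_z(y),\qquad\langle x',y\rangle\le\Phi_z(y)+t|v|,\tag{8}$$
with equality exactly when $\langle\theta,y\rangle\le t$ and $\langle\theta,y\rangle\ge t$, respectively. So, for all labels and all $\omega$,
$$\operatorname{MC}(\rho_z,\omega)\le b_z+\int\Phi_z\,d\omega,\tag{9}$$
with equality for $\omega=\mu$ by the choice of $p_z$.

Let $\chi(s)=s^2/2$ for $|s|\le r$, and $\chi(s)=r|s|-r^2/2$ otherwise. Then $\int_{-r}^r(s-t)_+dt=r^2/2+rs+\chi(s)$. When $\Phi_z(y)$ is integrated over the labels, the linear terms add up to $\langle\bar x,y\rangle=0$, leaving
$$\int\Phi_z(y)\,d\nu=\text{const}+F(y),\qquad F(y)=\int|v|\,\chi(\langle\theta,y\rangle)\,d\kappa .$$
Now $F(y)\le\frac12y^TMy\le\frac12|y|^2$. Both inequalities are equalities for $y\in V$ with $|y|\le r$, because $\Pi_V\preceq M\preceq I$. Integrating (9) gives $J(\omega)\le J(\mu)$, which proves part 1.

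**Step 4: uniqueness.** Let $\omega$ be another barycenter. Then (9) is an equality for almost every label, and the equality cases of (8) force
$$\omega\{\langle\theta,y\rangle>t\}\le\mu\{\langle\theta,y\rangle>t\}\le\omega\{\langle\theta,y\rangle\ge t\}$$
for $\kappa$-almost every pair and almost every $t\in[-r,r]$. Since $\mu$ lies in the open ball of radius $r$, it follows that $\langle\theta,y\rangle$ has the same law under $\omega$ and $\mu$ for $\kappa$-almost every pair. As $\kappa\ge a\kappa^0$, continuity extends this to every secant direction of $S$.

We finish with the usual refinement of the Cramér–Wold argument [4]. The secants span $\mathbb R^d$, so $\omega$ has compact support. For each $n$, the homogeneous polynomial $\xi\mapsto\int\langle\xi,y\rangle^nd(\omega-\mu)(y)$ vanishes on $S-S$, hence identically. The two compactly supported distributions have the same moments, so they are equal. ∎

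## E Proof of Theorem 7

**Part 1.** Let $(X,Y,Z)$ be an optimal triple. Take disjoint small balls $B_\pm$ around distinct points $y_\pm\in\operatorname{supp}\mu$. Let $\mu_\pm$ be $\mu$ conditioned on $B_\pm$, with means $\bar y_\pm$. Let $\rho_z^\pm$ be the law of $X$ given $Z=z$ and $Y\in B_\pm$. By Lemma 9(3), $\mu'=\frac12(\mu_++\mu_-)$ is a barycenter of the distributions $\rho_z'=\frac12(\rho_z^++\rho_z^-)$. Translate everything so that $\mu'$ is centered.

Given $Z$, draw $X_\pm\sim\rho_Z^\pm$ independently, and put $\Delta=X_+-X_-\in\Sigma_\lambda$. By Lemma 9(1), $\mathbb E\Delta=\bar y_+-\bar y_-$.

For $\xi\in\mathbb R^d$, couple $\rho_Z'$ with $\omega=\frac12(\delta_\xi+\delta_{-\xi})$ by sending to $\xi$ whichever of $X_\pm$ has the larger inner product with $\xi$, and the other to $-\xi$. Then (3) gives $\mathbb E|\langle\xi,\Delta\rangle|\le\|\mu'\|^2+|\xi|^2$. Choose $\xi=\|\mu'\|\,\theta$ and average over unit vectors $\theta\in\mathbb R^k\times\{0\}$:
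$$\lambda_k\,\mathbb E|\Pi\Delta|\le2\|\mu'\| .$$
Consequently,
$$|(I-\Pi)(\bar y_+-\bar y_-)|\le\lambda\,\mathbb E|\Pi\Delta|\le\frac{2\lambda}{\lambda_k}\|\mu'\| .$$
As the balls shrink, $2\|\mu'\|\to|y_+-y_-|$. So $|(I-\Pi)(y_+-y_-)|\le(\lambda/\lambda_k)|y_+-y_-|$, which says that $y_+-y_-\in\Sigma_{\lambda'}$. Kirszbraun's theorem places $\operatorname{supp}\mu$ on a $\lambda'$-graph.

For the second part we need an inequality on the sphere.

**Lemma 11.** For all real $a,b$, we have $\mathbb E|a\theta_1+b|\le\sqrt{\lambda_k^2a^2+b^2}$.

*Proof.* We may take $a=1$ and $b\ge0$. By symmetry the left side is $\mathbb E\max(|\theta_1|,b)$, so the claim is clear if $k=1$ or $b\ge1$.

Otherwise $|\theta_1|$ has density $\beta(1-t^2)^{(k-3)/2}$ on $(0,1)$, where $\beta=(k-1)\lambda_k$. With $p(b)=\mathbb P(|\theta_1|\le b)$, the left side equals $\lambda_k(1-b^2)^{(k-1)/2}+b\,p(b)$. By the Cauchy–Schwarz inequality, it suffices to show that
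$$f(b):=1-(1-b^2)^{k-1}-p(b)^2\ge0\quad\text{on }[0,1].$$
We have $f'(b)=2(1-b^2)^{(k-3)/2}g(b)$, where
$$g(b)=(k-1)\,b\,(1-b^2)^{(k-1)/2}-\beta p(b),$$
$$g'(b)=(1-b^2)^{(k-3)/2}\big[(k-1)(1-kb^2)-\beta^2\big].$$
The bracket is decreasing and $g(0)=0$, so $g$ can change sign only once, from positive to negative. The same is true of $f'$. Since $f(0)=f(1)=0$, we conclude that $f\ge0$. ∎

**Part 2.** It suffices to work in $\mathbb R^k\times\mathbb R$. Let the label $\theta$ be uniform on the unit sphere of $\mathbb R^k$, and put
$$\rho_\theta=\tfrac12(\delta_0+\delta_{v_\theta}),\qquad v_\theta=(\theta,\lambda).$$
The data lie on the graph of $u\mapsto\lambda|u|$. Center each $\rho_\theta$, so that its atoms are $\pm v_\theta/2$. Then $\operatorname{MC}(\rho_\theta,\omega)\le\frac12\int|\langle v_\theta,y\rangle|\,d\omega$. For $y=(u,w)$, Lemma 11 gives
$$\mathbb E|\langle v_\theta,y\rangle|\le\sqrt{\lambda_k^2|u|^2+\lambda^2w^2}\le\lambda|y|.\tag{10}$$
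Hence $J(\omega)\le\frac12\int(\lambda|y|-|y|^2)\,d\omega\le\lambda^2/8$. The uniform distribution on the two points $(0,\pm\lambda/2)$ attains this value, so it is a barycenter.

If $\lambda>\lambda_k$, equality in (10) forces $u=0$. Any barycenter is then supported on these two points, and its zero mean fixes the weights. ∎
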